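\documentclass[conference]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\prob}[1]{\Pr\left\{#1\right\}}
\newcommand{\eps}{\epsilon}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Ensemble Validation:\\ Variety Pays, at the Index Coding Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose each member of an ensemble is validated on one of $K$ folds of data and trained on some of the others. For every pattern of training, we find the best Hoeffding-type error bound for the ensemble. It is determined by the capacity region of the index coding problem with the same pattern. The bound holds for all sample sizes and confidence levels, and no smaller multiple of it does. It follows from a sharp extension of the martingale product inequality to directed graphs with cycles. We also show that, for large sparse random patterns, reusing validation data for training costs asymptotically nothing, even if the learners know the pattern. If the sharing is mutual, then it costs a factor of two in sample size.
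\end{abstract}

\section{Introduction}
Training and validation compete for data. An ensemble can ease the competition, because examples that validate one member can train another. Bax and Kooti \cite{baxkooti} analyze this practice for the Gibbs classifier, which applies a randomly chosen member to each input. If each hypothesis classifier has $n$ validation examples and a fraction $s/m$ of them are selected, then with probability $1-\delta$ the actual error rate exceeds the validation error rate by at most about
\be \sqrt{\frac{\ln \frac{m}{s} + \ln \frac{1}{\delta}}{2n}}. \label{ideal} \ee
They call this the ideal bound. It shows that adding train-validation splits does no harm. It also gives no credit for them: $K$ disjoint validation sets hold $Kn$ examples, but the bound counts only $n$. The reason is that the analysis must allow for validations that all fail together.

Can they fail together? That depends on which data train which classifiers. We determine the dependence exactly. Regard the validation sets as messages to be broadcast to $K$ receivers. Each receiver wants one message and already knows the messages that its classifiers are trained on. Let $\cC$ be the capacity region of this broadcast problem, which is called index coding. We show that the right bound is
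\be \eps = \max_{r \in \cC} \; \frac{1}{K} \sum_{i=1}^{K} \sqrt{\frac{\ln \frac{m}{s} + r_i \ln \frac{1}{\delta}}{2n}}. \label{main} \ee
For symmetric patterns, this divides $\ln \frac{1}{\delta}$ in Expression \ref{ideal} by the broadcast rate $\beta$, a number between $1$ and $K$. So, without selection, the effective number of validation examples is $\beta n$. Every efficient code yields learners whose validations fail together, and no learners can coordinate their failures better than a code can.

Martingale arguments give credit only for validation sets that can be ordered so that training never looks ahead. Equation \ref{main} can give polynomially more. For example, one pattern has effective size about $K^{0.57} n$, where those arguments give $K^{0.43} n$. We also analyze the pattern in which each classifier trains on $\Delta$ folds chosen at random. There, those arguments give $O(Kn \ln \Delta / \Delta)$, and we prove $(1-o(1)) Kn$ for fixed $\Delta$ and $\ln \frac{1}{\delta} = O(K)$.

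Section \ref{related} describes earlier work. Section \ref{setup} defines the setting and reviews index codes and hat games. Section \ref{product} proves the product inequality. Section \ref{bound} derives Equation \ref{main} from it, and Section \ref{tight} builds learners that attain the bound. Section \ref{random} treats random patterns. Section \ref{comps} compares bounds, and Section \ref{discussion} discusses uses and limits of the results.

\section{Related Work} \label{related}
Two patterns are classical. Blum, Kalai, and Langford \cite{blum99} show that $K$-fold cross-validation is no less reliable than a single holdout set. They also show that progressive validation, in which each classifier trains only on earlier data, is as reliable as one holdout set containing all the validation data. The second result is a martingale bound \cite{hoeffding63,azuma67}. For recent limits on the mean squared error of cross-validation, see Nachum, Urbanke, and Weinberger \cite{nachum26}.

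For general dependence, the standard method covers the variables by well-behaved subsets and applies H\"older's inequality. It underlies Janson's inequality \cite{janson04} and chromatic PAC-Bayes bounds \cite{ralaivola10}. Combined with progressive validation, it gives the best previous bound that we know for our setting, which we call the acyclic bound. Finner's inequality \cite{finner92} bounds products of functions that share independent variables, and it is known to be dual to an entropy inequality (see \cite{carlen09}). Theorem \ref{prodthm} is a counterpart for functions that are normalized conditionally. Such functions are conditional e-values \cite{vovk21}. Our treatment of selection is the usual PAC-Bayes change of measure \cite{mcallester99,catoni07}, which Thiemann et al.\ \cite{thiemann17} apply to classifiers trained on different splits.

Index coding is due to Birk and Kol \cite{birk98} and Bar-Yossef et al.\ \cite{baryossef11}. Its equivalence with hat games is known \cite{riis07,alon08,arbabjolfaei18}, as are the broadcast rates of the pentagon and its powers \cite{christofides11,blasiak11}. To our knowledge, its equivalence with product inequalities and error bounds is new. Our key step adapts the randomized decoder of Yassaee, Aref, and Gohari \cite{yassaee13}. For random graphs, Golovnev, Regev, and Weinstein \cite{golovnev18} find the order of the length of the best \emph{linear} index codes. Learners need not be linear, so we use a different argument. It counts tuples by their empirical distributions, as in work on random Boolean networks \cite{samuelsson03} and random regular graphs \cite{backhausz18}.

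\section{Designs, Codes, and Hats} \label{setup}
Write $[K] = \{1, \ldots, K\}$. Let $Z_1, \ldots, Z_K$ be independent folds, with fold $i$ consisting of $n$ examples drawn i.i.d.\ from a distribution $D_i$. The distributions may be equal or not. A \emph{design} specifies sets $T_i \subseteq [K] \setminus \{i\}$. For each $i$, a learner produces $m$ hypothesis classifiers from $Z_{T_i} = (Z_k)_{k \in T_i}$. Learners are arbitrary measurable functions, and they may depend on the design. (If they also use independent data or randomness, then condition on it.)

Let $p_{ij}$ be the error rate on fold $i$ of that fold's $j$th classifier, and let $p^*_{ij}$ be its error rate on $D_i$. Using all the data, select $S_i \subseteq [m]$ with $|S_i| = s$ for each $i$. The ensemble has $Ks$ of the $Km$ classifiers, and its validation gap is
$$ G = \frac{1}{Ks} \sum_{i=1}^{K} \sum_{j \in S_i} (p^*_{ij} - p_{ij}). $$
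Throughout, $0 < \delta < 1$, $A = \ln \frac{m}{s}$, and $B = \ln \frac{1}{\delta}$.

Now consider messages $a_i \in [q_i]$. An \emph{index code} maps $(a_1, \ldots, a_K)$ to one of $M \geq 2$ broadcast values, in such a way that each $a_i$ is determined by the broadcast and $a_{T_i}$. Its rates are $\ln q_i / \ln M$. The \emph{capacity region} $\cC$ is the closure of the set of vectors $r \geq 0$ that are coordinatewise at most the rates of some code. It lies in $[0,1]^K$ and contains the unit vectors. It is convex, because codes can be run side by side. The \emph{broadcast rate} $\beta$ is the least number with $(\frac{1}{\beta}, \ldots, \frac{1}{\beta}) \in \cC$.

In the \emph{hat game}, there is no broadcast. The $a_i \in [q_i]$ are independent and uniform, player $i$ sees $a_{T_i}$ and guesses $a_i$, and the players win if all guesses are right. Let $\pi(q)$ be the greatest winning probability over all strategies. Randomized strategies are mixtures of deterministic ones, so they do no better. A code with $M$ values gives
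\be \pi(q) \geq \frac{1}{M}, \label{codehat} \ee
because the players can all decode as if the most frequent value had been broadcast.

\section{Multiplying Around Cycles} \label{product}
In this section, $Z_1, \ldots, Z_K$ are independent random elements of any spaces. A \emph{score} for fold $i$ is a function $e_i(Z_i, Z_{T_i})$ with values in $[0,\infty)$ whose mean over $Z_i$ is at most one for each value of $Z_{T_i}$. A large score signals a misleading validation.

Call $J \subseteq [K]$ \emph{acyclic} if it can be ordered so that no member trains on a later member. Integrating from the last member to the first shows that $E \prod_{i \in J} e_i \leq 1$. This is the martingale product inequality. The next theorem gives all inequalities of this kind. (Take $0^0 = 1$. The symbols $H$ and $I$ denote entropy and mutual information, in nats.)

\begin{theorem} \label{prodthm}
For any design and $w \in [0,1]^K$, the following are equivalent.
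\begin{itemize}
\item[(a)] $\sum_i w_i r_i \leq 1$ for all $r \in \cC$.
\item[(b)] $\pi(q) \leq \prod_i q_i^{-w_i}$ for all $q$.
\item[(c)] For all independent $Z_i$ and all scores, $E \prod_i e_i^{w_i} \leq 1$.
\item[(d)] For every finite-valued random vector $Y$,
$$ \sum_i w_i I(Y_i; Y_{T_i}) \leq \sum_i H(Y_i) - H(Y). $$
\end{itemize}
\end{theorem}

Call such $w$ \emph{admissible}. By (a), the admissible vectors form a convex set. The main step is from (b) to (c). A large score only says that $Z_{T_i}$ carries some information about $Z_i$, while a hat player has to name $a_i$ exactly. We close that gap by restricting each fold to a short random list of candidates.

\begin{lemma} \label{sample}
For any scores and any positive integers $q_i$,
$$ \prob{e_i \geq q_i \hbox{ for all } i \hbox{ with } q_i > 1} \leq 2^K \pi(q). $$
\end{lemma}

\begin{proof}
For each $i$, draw independent copies $Z_{i,1}, \ldots, Z_{i,q_i}$ of $Z_i$, and show all of them to all players. Given hats $a$, set $Z_i = Z_{i,a_i}$. Player $i$ then knows $Z_{T_i}$. Independently of the other players, it guesses $b$ with probability proportional to $e_i(Z_{i,b}, Z_{T_i})$, or uniformly if all these values are zero. This strategy wins with probability at most $\pi(q)$.

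The selected vector $Z$ has the original distribution. Condition on $a$ and $Z$, and suppose the event in the lemma holds. Players with $q_i = 1$ are right. Any other player is right with probability $e_i / (e_i + U_i)$, where
$$ U_i = \sum_{b \neq a_i} e_i(Z_{i,b}, Z_{T_i}). $$
Under the conditioning, $U_i$ depends only on the unselected copies of fold $i$. So the $U_i$ are independent, and $E U_i \leq q_i \leq e_i$. By Jensen's inequality, $e_i/(e_i+U_i)$ has mean at least $\frac{1}{2}$. Hence the players win with conditional probability at least $2^{-K}$.
\end{proof}

To use the lemma, round the scores. Let $k_i = 0$ if $e_i < 2$, and let $k_i = \lfloor \log_2 e_i \rfloor$ otherwise. Then $e_i < 2^{k_i+1}$, and each value $k$ of this vector has probability at most $2^K \pi(2^{k_1}, \ldots, 2^{k_K})$. So, for $u \in [0,1]^K$,
\be E \prod_i e_i^{u_i} \leq 4^K \sum_{k} \pi(2^{k_1}, \ldots, 2^{k_K}) \prod_i 2^{k_i u_i}, \label{dyadic} \ee
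where the sum is over the values of $k$ that can occur.

\begin{proof}[Proof of Theorem \ref{prodthm}]
(b) implies (c). Replace $e_i$ by $1$ wherever $w_i = 0$. For $0<\theta < 1$, Inequality \ref{dyadic} gives
$$ E \prod_i e_i^{\theta w_i} \leq 4^K \prod_{i : w_i > 0} \frac{1}{1 - 2^{-(1-\theta) w_i}}. $$
The right side does not depend on the spaces or the scores. Take $L$ independent copies of $Z$, regard the $L$ copies of $Z_i$ as one fold, and multiply their $L$ scores. The products are scores for the same design. So the $L$th power of the left side obeys the same bound for every $L$, and the left side is at most one. Let $\theta \to 1$ and apply Fatou's lemma.

(c) implies (d). Let $\mu$ be the law of $Y$, and let $P$ be the product of its marginals. Under $P$, the function $e_i = \mu(y_i | y_{T_i}) / \mu(y_i)$ is a score. (Set it to one where it is undefined.) By Jensen's inequality,
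$$ E_\mu \ln \Big( \frac{P}{\mu} \prod_i e_i^{w_i} \Big) \leq \ln E_P \prod_i e_i^{w_i} \leq 0. $$
This is (d).

(d) implies (b). Let $Y$ be uniform over the winning hat vectors of a best strategy. Then $I(Y_i; Y_{T_i}) = H(Y_i) \leq \ln q_i$, so
$$ \ln \Big( \pi(q) \prod_i q_i \Big) = H(Y) \leq \sum_i (1 - w_i) \ln q_i. $$

(b) implies (a). By Inequality \ref{codehat}, every code has $\sum_i w_i \ln q_i \leq \ln M$.

(a) implies (b). This is the known covering argument \cite{alon08}. Identify $[q_i]$ with the integers modulo $q_i$. Let $N = \prod_i q_i$, and let $F$ be the set of winning vectors of a best strategy. Then $F^L$ has density $\pi(q)^L$ in a group of order $N^L$. Take $M = \lfloor \pi(q)^{-L} L \ln N \rfloor + 2$ random translates of it. The expected number of uncovered points is at most $N^L \exp(-M \pi(q)^L) < 1$, so some $M$ translates cover the group. Broadcast the index of a translate that contains the message vector. Each receiver subtracts the shift, applies the strategy $L$ times, and adds the shift back. This is a code, so $L \sum_i w_i \ln q_i \leq \ln M$. Divide by $L$ and let $L \to \infty$.
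\end{proof}

\section{The Ensemble Bound} \label{bound}
\begin{theorem} \label{boundthm}
For every design, all $n$, $m$, $s$, and $\delta$, all distributions, all learners, and every selection rule, $\prob{G > \eps} \leq \delta$, where $\eps$ is given by Equation \ref{main}.
\end{theorem}

\begin{proof}
Let $g_{ij} = 2\sqrt{n} (p^*_{ij} - p_{ij})$, and let $g_i$ be its average over $j \in S_i$. Then $2 \sqrt{n} G = \frac{1}{K} \sum_i g_i$. By Hoeffding's lemma \cite{hoeffding63}, for $\lambda > 0$,
\be E \left[ e^{\lambda g_{ij}} \,\middle|\, Z_{T_i} \right] \leq e^{\lambda^2/2}. \label{subg} \ee
Fix $\lambda_1, \ldots, \lambda_K > 0$. Then
\be e_i = \frac{1}{m} \sum_{j=1}^{m} e^{\lambda_i g_{ij} - \lambda_i^2/2} \label{score} \ee
is a score. Keep only the terms in $S_i$ and apply Jensen's inequality:
\be g_i \leq \frac{\lambda_i}{2} + \frac{A + \ln e_i}{\lambda_i}. \label{gi} \ee
Let $h = \max_{r \in \cC} \sum_i r_i / \lambda_i$. The vector $w_i = 1/(\lambda_i h)$ lies in $[0,1]^K$ and satisfies (a). By (c) and Markov's inequality, $\sum_i (\ln e_i)/\lambda_i \leq hB$ with probability at least $1 - \delta$. In that case,
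$$ \sum_i g_i \leq \max_{r \in \cC} \sum_i \left( \frac{\lambda_i}{2} + \frac{A + r_i B}{\lambda_i} \right). $$
The sum on the right is convex in $\lambda$ and affine in $r$, and $\cC$ is convex and compact. By the minimax theorem, the infimum of the right side over $\lambda$ is
$$ \max_{r \in \cC} \sum_i \sqrt{2(A + r_i B)} = 2 \sqrt{n} K \eps. $$
These quantities do not depend on the data. So $\prob{G > \eps'} \leq \delta$ for every $\eps' > \eps$, which proves the theorem.
\end{proof}

Call a design \emph{symmetric} if its automorphisms take any fold to any other. Averaging $r$ over the automorphisms keeps it in $\cC$ and, by concavity, does not decrease the sum in Equation \ref{main}. So for symmetric designs,
\be \eps = \sqrt{\frac{\ln \frac{m}{s} + \frac{1}{\beta} \ln \frac{1}{\delta}}{2n}}. \label{sym} \ee
Variety lowers the price of confidence by the factor $\beta$. It leaves the price of selectivity unchanged.

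\section{Learners that Attain the Bound} \label{tight}
Both prices are sharp, for every design.

\begin{theorem} \label{tightthm}
For every design and $\eta > 0$, there is $\delta_0 > 0$ with the following property. For all $\delta < \delta_0$, all $m \geq s \geq 1$, and all sufficiently large $n$, there are learners and a distribution, common to all folds, such that selecting the $s$ classifiers with least validation error in each fold gives
$$ \prob{G > (1 - \eta) \eps} > \delta. $$
\end{theorem}

\begin{proof}
First, choose a hat strategy. Let $\gamma = \eta^2/(8K)$. By compactness, there is a finite list of codes such that each $r \in \cC$ satisfies $r_i \leq \rho_i + \gamma$ for all $i$, where $\rho$ is the rate vector of a listed code. Take the $r$ that attains Equation \ref{main}. If its code has $M$ values, run $\lfloor \ln \frac{1}{2\delta} / \ln M \rfloor$ copies side by side. By Inequality \ref{codehat}, the resulting message sizes $q$ have $\pi(q) \geq 2 \delta$. Also, for small enough $\delta_0$,
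$$ \ln q_i \geq \rho_i B - \ln (2M) \geq (r_i - 2\gamma) B. $$

Next, define the learning problem. An input consists of many independent fair bits and a uniform real number, and its label is zero. Classifier $c$ outputs bit $c$. Each classifier has actual error rate $\frac{1}{2}$, and the validation error rates are i.i.d. Let $k = \lfloor m/s \rfloor$. For fold $i$, arrange the first $k q_i$ classifiers into $q_i$ groups of $k$. Define hat $a_i$ to be the group that holds the best of them on fold $i$. Break ties uniformly, using the real number in the fold's first input. By exchangeability, $a_i$ is uniform and is independent of the best validation error rate. Different folds are independent.

Learner $i$ computes the hats of its training folds and makes the guess prescribed by a best strategy. It outputs $s$ copies of each classifier in the guessed group, with extra copies if needed to reach $m$. When the strategy wins, $g_i$ is the largest of $k q_i$ independent standardized binomial variables, for every $i$.

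There is a constant $c_K$ such that, for every $N \geq 1$, the largest of $N$ independent standard normal variables exceeds $\sqrt{2 \ln N} - c_K$ with probability greater than $1 - \frac{1}{4K}$. By the central limit theorem, for large $n$, all $K$ binomial maxima exceed their thresholds with probability at least $\frac{3}{4}$. This event is independent of winning, so both occur with probability at least $\frac{3}{2} \delta$. Since $\ln (k q_i) \geq A + r_i B - 2 \gamma B - 1$, we then have
$$ 2 \sqrt{n} G \geq 2 \sqrt{n} \eps - \sqrt{4 \gamma B} - \sqrt{2} - c_K. $$
Because $(\frac{1}{K}, \ldots, \frac{1}{K}) \in \cC$, we have $2 \sqrt{n} \eps \geq \sqrt{2B/K}$. Finally, $\sqrt{4 \gamma B} = \frac{\eta}{2} \sqrt{2B/K}$, and $\sqrt{2} + c_K$ is less than this for small enough $\delta_0$.
\end{proof}

\section{The Price of Reuse in Random Designs} \label{random}
Capacity regions can be hard to find, so it is natural to ask what happens for a typical design. Fix $\Delta \geq 1$ and consider two models.
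\begin{itemize}
\item \emph{One-way sharing.} Each fold makes $\Delta$ independent uniform picks among the other folds, and $T_i$ is the set of picks. Let $\omega = 1$.
\item \emph{Mutual sharing.} For even $K$, draw $\Delta$ independent uniform perfect matchings, and let $T_i$ be the set of partners of $i$. Let $\omega = \frac{1}{2}$.
\end{itemize}

\begin{theorem} \label{randthm}
Fix $\Delta$, $0 < \eta \leq 1$, and $C > 0$. For all large $K$, with probability at least $1 - e^{-K}$, the random design has the following property. For all $n$, $m$, $s$, all $\delta \geq e^{-CK}$, all distributions, all learners, and every selection rule,
$$ \prob{G > (1 + \eta) \sqrt{\frac{\ln \frac{m}{s} + \frac{1}{\omega K} \ln \frac{1}{\delta}}{2n}}} \leq \delta. $$
\end{theorem}

The learners are chosen after the design, and there are infinitely many of them, so we cannot take a union bound over learners. Lemma \ref{sample} lets us take one over hat strategies with a bounded number of colors.

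\begin{lemma} \label{count}
Fix $\Delta$, an integer $Q \geq 2$, and $\gamma > 0$. For all large $K$, with probability at least $1 - e^{-K}$, the random design satisfies
\be \pi(q) \leq e^{\gamma K} \prod_i q_i^{-\omega} \quad \hbox{for all } q \in [Q]^K. \label{small} \ee
\end{lemma}

\begin{proof}
Before drawing the design, fix $q$ and functions $f_i : [Q]^\Delta \to [q_i]$. Player $i$ will apply $f_i$ to the hats of its picks or partners, in order. Every deterministic strategy for every outcome of the design has this form. There are at most $e^{cK}$ choices, where $c = (1 + Q^\Delta) \ln Q$. Let $W$ be the number of winning hat vectors. We claim that for each fixed positive integer $L$,
\be E\, W^L \leq K^{O(1)} \prod_i q_i^{(1-\omega) L}, \label{moment} \ee
where the exponent $O(1)$ depends only on $\Delta$, $Q$, and $L$. Given the claim, Markov's inequality shows that $W > e^{\gamma K} \prod_i q_i^{1-\omega}$ with probability at most $K^{O(1)} e^{-\gamma L K}$. Choose $L \geq (c+2)/\gamma$ and sum over the choices to get the lemma.

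We prove the claim here for one-way sharing, and in the Appendix for mutual sharing. An $L$-tuple of hat vectors gives each fold a label $a_i \in [q_i]^L \subseteq [Q]^L$. Extend $f_i$ to labels coordinatewise. Then $W^L$ counts the labelings for which every player guesses its label.

Fix a labeling, and let $\nu$ be its empirical distribution. The picks are independent, and each has label $x$ with probability at most $\frac{K}{K-1} \nu(x)$. Let $\kappa_{i,\nu}$ be the law of $f_i$ applied to $\Delta$ independent draws from $\nu$. Then all guesses are right with probability at most
$$ \left( \frac{K}{K-1} \right)^{\Delta K} \prod_i \kappa_{i,\nu}(a_i) \leq 4^\Delta \prod_i \kappa_{i,\nu}(a_i). $$
For fixed $\nu$, the last product sums to one over all labelings. So it sums to at most one over those with empirical distribution $\nu$. There are at most $(K+1)^{Q^L}$ empirical distributions, which proves Inequality \ref{moment}.
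\end{proof}

By Inequality \ref{codehat}, the lemma also shows that, over any fixed alphabet, all index codes for these designs need $(\omega - o(1))K$ broadcast symbols, whether or not they are linear.

Next, we need a crude bound to control very large scores. Suppose all $|T_i| \leq \Delta$, and join two folds if either trains on the other. Any $u$ folds span at most $\Delta u$ edges, so greedy coloring needs at most $\chi = 2 \Delta + 1$ colors. Each color class is acyclic. Averaging their indicator vectors shows that
\be (1/\chi, \ldots, 1/\chi) \hbox{ is admissible.} \label{color} \ee

\begin{lemma} \label{lift}
Given $\Delta$, $0 < \xi < 1$, and $\Lambda > 0$, there is an integer $Q$ with the following property. Suppose a design has all $|T_i| \leq \Delta$ and satisfies Inequality \ref{small} with $\gamma = 1$. Suppose $0 < v \leq \Lambda$ and the scores satisfy $E[e_i^t | Z_{T_i}] \leq e^{v t^2}$ for all $t \geq 1$. Then
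$$ E \prod_i e_i^{(1-\xi) \omega} \leq e^{\xi v K}. $$
\end{lemma}

\begin{proof}
Let $t = \chi / \xi$. Choose $v_0 \geq \Lambda$ so large that $Q = \lceil e^{2 v_0 t} \rceil$ satisfies $8e(1 + \log_2 Q) \leq e^{\xi v_0}$.

First consider scores with $E[e_i^t | Z_{T_i}] \leq e^{2 v_0 t^2}$. Write $e_i = x_i y_i$, with $x_i = \min(e_i, Q)$ and $y_i = \max(1, e_i/Q)$. The $x_i$ are scores, so Inequalities \ref{dyadic} and \ref{small} give
$$ E \prod_i x_i^{\omega} \leq \left( 4e (1 + \log_2 Q) \right)^K. $$
Also, $E[y_i^t | Z_{T_i}] \leq 1 + Q^{-t} e^{2 v_0 t^2} \leq 2$. So the $y_i^t/2$ are scores, and (\ref{color}) gives $E \prod_i y_i^{1/\xi} \leq 2^K$. Since $y_i \geq 1$, H\"older's inequality gives
\begin{align*}
E \prod_i e_i^{(1-\xi)\omega} &\leq \Big( E \prod_i x_i^{\omega} \Big)^{1-\xi} \Big( E \prod_i y_i^{1/\xi} \Big)^{\xi} \\
&\leq \left( 8e (1 + \log_2 Q) \right)^K \leq e^{\xi v_0 K}.
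\end{align*}

Now take the scores in the lemma. Let $L = \lceil v_0 / v \rceil$, so that $v_0 \leq Lv \leq 2 v_0$. Products of $L$ independent copies are scores of the kind just considered. So the $L$th power of $E \prod_i e_i^{(1-\xi)\omega}$ is at most $e^{\xi v_0 K} \leq e^{\xi L v K}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{randthm}]
Let $\xi = \eta/3$ and $\Lambda = \chi C/\eta + 2C$. Take $Q$ from Lemma \ref{lift}, and assume the event of Lemma \ref{count} with $\gamma = 1$.

Suppose $A \geq \chi C / \eta$. By (\ref{color}), $\sum_i r_i \leq \chi$ on $\cC$. By concavity, $2n \eps^2 \leq A + \chi B / K \leq (1 + \eta) A$, so Theorem \ref{boundthm} gives the result.

Otherwise, $v = A + \frac{B}{\omega K}$ is at most $\Lambda$. Use the scores in Equation \ref{score} with every $\lambda_i$ equal to $\lambda = \sqrt{2v}$. By Jensen's inequality and Inequality \ref{subg}, $E[e_i^t | Z_{T_i}] \leq e^{v t (t-1)}$ for $t \geq 1$. By Lemma \ref{lift} and Markov's inequality, with probability at least $1 - \delta$,
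$$ (1 - \xi) \omega \sum_i \ln e_i \leq B + \xi v K. $$
Substitute into Inequality \ref{gi}, and use $\omega \geq \frac{1}{2}$:
$$ 2 \sqrt{n} G \leq \frac{\lambda}{2} + \frac{v}{\lambda} \cdot \frac{1 + 2\xi}{1 - \xi} \leq (1 + 3 \xi) \lambda. $$
This is the stated bound.
\end{proof}

The value of $\omega$ cannot be increased. Use the learners of Section \ref{tight} with $m = s = 1$ and $q$ colors for every fold. Constant guesses win with probability $q^{-K}$. With mutual sharing, guessing the hat of one's first partner wins with probability $q^{-K/2}$. By the law of large numbers, for large $n$ and $K$ we get $2 \sqrt{n} G \geq \sqrt{2 \ln q} - O(1)$ with probability at least $\frac{1}{2} q^{-\omega K}$. This matches the theorem as $q$ and $C$ grow.

The proof of Theorem \ref{randthm} uses the classifiers only through Inequality \ref{subg}. So it also shows that Azuma's inequality survives the cycles of a random design. Let $X_i(Z_i, Z_{T_i}) \in [-1,1]$ have mean zero over $Z_i$ for each value of $Z_{T_i}$. Then for every $\delta$,
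$$ \prob{\sum_i X_i > (1+\eta) \sqrt{\frac{2K}{\omega} \ln \frac{1}{\delta}}} \leq \delta. $$
(Take $C = 1$. For $\delta < e^{-K}$ the event is empty.)

\section{Comparing Bounds} \label{comps}
We compare bounds by the factor that divides $\ln \frac{1}{\delta}$. For Expression \ref{ideal}, it is one. The acyclic bound uses only averages of indicator vectors of acyclic sets as its vectors $w$. Its factor is at most $\alpha$, the size of the largest acyclic set. Table \ref{tab} lists some cases.

\begin{table}[t]
\caption{The factor that divides $\ln \frac{1}{\delta}$. The last two rows are asymptotic in $K$, for fixed $\Delta \geq 2$ and $\delta \geq e^{-CK}$.}
\label{tab}
\centering
\begin{tabular}{lcc}
\hline
Design & Acyclic bound & This paper \\
\hline
$K$-fold cross-validation & $1$ & $1$ \\
Progressive validation & $K$ & $K$ \\
Pentagon & $2$ & $5/2$ \\
Nested pentagons, $K = 5^t$ & $2^t$ & $(5/2)^t$ \\
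Random, mutual & $O(K \ln \Delta / \Delta)$ & $K/2$ \\
Random, one-way & $O(K \ln \Delta / \Delta)$ & $K$ \\
\hline
\end{tabular}
\end{table}

If a set of folds all train on each other, then broadcasting the sum of their messages serves all of them. So the indicator vector of the set lies in $\cC$. For $K$-fold cross-validation, $\cC = [0,1]^K$, and Equation \ref{main} is the ideal bound. For any other design, some pair of folds is acyclic, and Equation \ref{main} is strictly smaller.

In the pentagon, five folds form a ring and each trains on its two neighbors. Let $Y$ be uniform over the winning vectors of a strategy. Then $Y_{1234}$ determines $Y$, and so does $Y_{235}$. Also, $Y_{13}$ determines $Y_2$, and $Y_{24}$ determines $Y_3$. By submodularity,
$$ H(Y) + H(Y_{23}) \leq H(Y_{13}) + H(Y_{24}), $$
$$ H(Y) \leq H(Y_{23}) + H(Y_5). $$
Adding gives $2 H(Y) \leq \sum_i \ln q_i$. So $w_i = \frac{1}{2}$ satisfies (b), and $\beta \geq \frac{5}{2}$. Averaging the five neighboring pairs shows that $\beta \leq \frac{5}{2}$.

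To nest pentagons, take five copies of the previous design, arrange them in a ring, and let each fold also train on both neighboring copies. An admissible product of scores within a copy is a score for that copy. So at level $t$, $w_i = 2^{-t}$ is admissible. The design is symmetric, and it has $2^t$ folds that all train on each other. Hence $\beta = (5/2)^t$, while $\alpha = 2^t$ \cite{blasiak11}. Here each classifier trains on about half of the data.

For one-way sharing, an acyclic set of size $2k$ contains two disjoint $k$-sets with no pick from the first in the second. The expected number of such pairs is at most $(eK/k)^{2k} e^{-\Delta k^2/K}$. For mutual sharing, the expected number of acyclic $k$-sets is at most $(eK/k)^{k} e^{-\Delta k(k-1)/(2K)}$. In both models, it follows that $\alpha = O(K \ln \Delta / \Delta)$ with high probability.

\section{Discussion} \label{discussion}
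Applying Theorem \ref{boundthm} does not require knowing $\cC$. Any outer bound on $\cC$ gives a valid error bound, and any code gives a limit on error bounds. So results on index coding \cite{arbabjolfaei18} carry over in both directions. The difficulties carry over too. For some graphs, non-Shannon information inequalities give better bounds for the hat game than submodularity does \cite{baber17}, so they give better bounds for validation as well.

The setting fits problems in which each classifier has to be judged on its own fold. For example, each of $K$ sites may train a classifier on data from its partners and then use it on a local population. The setting also fits problems in which evaluations are expensive. If all folds have the same distribution and evaluation is cheap, then each classifier can instead be validated on all data that it was not trained on.

We selected classifiers within folds. To select $u$ of the $K$ folds as well, apply Theorem \ref{boundthm} to the design restricted to each set of $u$ folds, conditioning on the rest, with $\delta / \binom{K}{u}$ in place of $\delta$. By Theorem \ref{tightthm}, the largest of these bounds is sharp as $\delta \to 0$.

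Several questions remain. Our characterization is for disjoint folds, and we do not have one for validation sets that partially overlap. Theorem \ref{tightthm} concerns small $\delta$, and at a fixed confidence level a bound of a different form may be smaller. The proof of Theorem \ref{randthm} needs $K$ to be very large compared with $\Delta$, so it identifies the limiting constant but does not give a practical threshold. It would be interesting to allow $\Delta$ to grow as a power of $K$, and to remove the restriction on $\delta$. By Theorem \ref{tightthm}, the latter would determine the broadcast rate of sparse random graphs over unbounded alphabets.

\appendix
\subsection{How to Count Winning Vectors for Mutual Sharing}
We prove Inequality \ref{moment} for $\omega = \frac{1}{2}$. As before, $W^L$ counts labelings $a_i \in [q_i]^L$ for which all guesses are right. Also record the label $b_{il}$ of the partner of $i$ in matching $l$. Then $E\, W^L$ is a sum over arrays $(a,b)$ with $a_i = f_i(b_{i1}, \ldots, b_{i\Delta})$. The term for an array is the probability that the matchings produce $b$ from $a$.

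Fix an array for which this probability is positive. Let $\nu$ be the empirical distribution of the $a_i$, and let $\nu_l$ be that of the pairs $(a_i, b_{il})$. Fix $l$, and let $N_{xy} = K \nu_l(x,y)$. Then $N_{xy} = N_{yx}$, and $N_{xx}$ is even. Order the labels arbitrarily. Of the $(K-1)!!$ perfect matchings, the number that agree with the array is
$$ \prod_{x < y} N_{xy}! \; \prod_x (N_{xx} - 1)!!, $$
where $(-1)!! = 1$. Since $((N-1)!!)^2 \leq N!$ and $((K-1)!!)^2 \geq K!/K$, matching $l$ agrees with probability at most
$$ \sqrt{\frac{K \prod_{x,y} N_{xy}!}{K!}} \leq K^{O(1)} \prod_i \sqrt{\nu_l(a_i, b_{il})}. $$
The last step uses the standard estimate
$$ \frac{K!}{\prod_{x,y} N_{xy}!} \geq (K+1)^{-Q^{2L}} e^{K H(\nu_l)}. $$
The sequence $(b_{il})_i$ is a rearrangement of $(a_i)_i$. So
$$ \prod_i \nu_l(a_i, b_{il}) = \prod_i \nu(b_{il}) \, \nu_l(b_{il} | a_i). $$
Define $\nu_l(\cdot | x) = 0$ if $\nu(x) = 0$.

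Now fix $\nu, \nu_1, \ldots, \nu_\Delta$, and sum over the arrays that have these empirical distributions. The matchings are independent. Use the bound above, and then enlarge the sum to all $b$. The result is at most $K^{O(1)}$ times
$$ \prod_i \; \sum_{b_1, \ldots, b_\Delta} \sqrt{\prod_l \nu(b_l)} \; \sqrt{\prod_l \nu_l(b_l | f_i(b_1, \ldots, b_\Delta))}. $$
By the Cauchy--Schwarz inequality, the square of factor $i$ is at most
$$ \sum_{x \in [q_i]^L} \; \sum_{b_1, \ldots, b_\Delta} \prod_l \nu_l(b_l | x) \leq q_i^L. $$
There are $K^{O(1)}$ choices of the empirical distributions, so $E\, W^L \leq K^{O(1)} \prod_i q_i^{L/2}$.

\end{document}
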